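# A One-Pair Proof of the Impossibility Theorem for Outer-Consistent Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering methods can be compared by the properties they satisfy, so it is useful to know which properties are incompatible, and why. Ackerman, Ben-David and Loker strengthened Kleinberg's impossibility theorem by showing that outer consistency, scale invariance and richness cannot hold together. Their short proof rescales one distance function until it dominates another on every pair of points.

We show that this step is unnecessary. It suffices to make two distance functions agree on a single pair and take their pointwise maximum. The resulting proof needs no lemma, no bound on the distances and no sufficiently large constant. It establishes the theorem on every domain with at least two points, including infinite domains, where the earlier argument fails.

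## 1 Introduction

A user of a clustering method may reasonably make three requests. The unit of measurement should not matter. Every partition of the data should be a possible outcome. Moving the clusters further apart should not change them. Ackerman, Ben-David and Loker [1, Theorem 1] proved that no method meets all three requests.

On a domain of two points the reason is plain. There is only one distance, and scale invariance makes its value irrelevant. The method therefore cannot join the points on one input and separate them on another.

We observe that the same reason applies to every domain. Consider two outcomes that differ only in whether two particular points are joined, with all other points left as singletons. Scale invariance lets us equalize the distance between these two points in the two inputs. Every other distance is a between-cluster distance in both outcomes, so wherever the inputs disagree we may raise the smaller value to the larger. The inputs are now identical, although the outcomes differ.

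### 1.1 Previous work

Kleinberg [2] proved the impossibility theorem with full consistency in place of outer consistency. He derives it from the fact that no output of a consistent, scale-invariant function properly refines another. The general plan of building one input on which two different outputs are forced goes back to his proof. Strazzeri and Sánchez-García [5] also follow that plan in extending the theorem to graphs.

The simplest earlier proof we know for an arbitrary finite domain is that of Ackerman, Ben-David and Loker [1]. Their argument also appears in the textbook [4, Chapter 22]. We take from it the use of the all-singletons clustering.

The two-point observation above is due to Kłopotek and Kłopotek [3, Theorem 2]. For larger domains they rescale by the ratio of a largest distance to a smallest one [3, Theorem 3], much as in [1]. The two-point case alone rules out a function that has the three properties on all domains at once, but it says nothing about a given larger domain. The proof in [1] applies to each such domain separately, and that is the form we prove.

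Our contribution is to carry the two-point argument to every domain, by joining a single pair and taking a pointwise maximum. We are not aware of an earlier appearance of this proof.

## 2 Definitions and Formal Framework

We follow the notation of [1], but do not require the domain $X$ to be finite.

A *distance function* over $X$ is a symmetric map $d : X \times X \to [0,\infty)$ with $d(x,y)=0$ exactly when $x=y$.¹ Positive multiples of distance functions are distance functions, and so is the pointwise maximum of two of them.

A *clustering* of $X$ is a partition $C$ of $X$ into nonempty sets, called clusters. The notation $x \sim_C y$ means that some cluster of $C$ contains both $x$ and $y$.

**Definition 1** (General clustering function). *A general clustering function $F$ on $X$ assigns a clustering $F(X,d)$ of $X$ to each distance function $d$ over $X$.*

### 2.1 Properties of Clustering Functions

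Each property refers to the fixed domain $X$.

**Scale invariance**: $F(X,cd)=F(X,d)$ for every $d$ and every $c>0$.

**Richness**: Every clustering of $X$ equals $F(X,d)$ for some $d$.

**Outer consistency**: If $C=F(X,d)$, and the distance function $d'$ satisfies $d' \ge d$ with equality on all pairs $x\sim_C y$, then $F(X,d')=C$.

## 3 The Impossibility Result

**Theorem 1.** *Let $X$ be any set with at least two elements. No general clustering function on $X$ is outer-consistent, scale-invariant and rich.*

*Proof.* Suppose that $F$ has all three properties, and fix distinct $a,b\in X$.

By richness, there are $d_1$ and $d_2$ such that $F(X,d_1)$ joins no two points and $F(X,d_2)$ joins only $a$ and $b$. By scale invariance, we may assume that $d_1(a,b)=d_2(a,b)$. Passing from either $d_i$ to $\max(d_1,d_2)$ then lowers no distance and preserves the distance between $a$ and $b$, so outer consistency gives

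$$F(X,d_1)=F\big(X,\max(d_1,d_2)\big)=F(X,d_2),$$

a contradiction. $\square$

For finite $X$, this is Theorem 1 of [1]. Kleinberg's theorem follows, because his consistency axiom implies outer consistency. Positive multiples and pointwise maxima of metrics are metrics, so the proof also applies unchanged when the inputs must obey the triangle inequality.

### 3.1 Comparison with the earlier proof

The proof in [1] takes $d_1$ as above and any $d_2$ with a different output. It introduces the largest value $r$ of $d_1$, chooses $c$ so that $c\,d_2(x,y)\ge r$ for all $x\ne y$, and combines these bounds to obtain $c\,d_2\ge d_1$. It then applies the two invariance properties. That proof is already short, and this comparison of all the distances is its only quantitative step. Our proof removes the step, as summarized in Figure 1.

| | Proof in [1] | Proof above |
|---|---|---|
| Condition on the scale factor | $\binom{\lvert X\rvert}{2}$ inequalities | one equation |
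| Uniform upper bound on $d_1$ | needed | not needed |
| Uniform positive lower bound on $d_2$ | needed | not needed |
| Finiteness of $X$ | needed | not needed |

Figure 1: What the two proofs require.

In exchange, we specify the second clustering, and we apply outer consistency to both inputs rather than one. A single check covers both applications.

The removed step is not hidden elsewhere in our argument. The proof in [1] passes through the following fact about finite domains: a scale-invariant, outer-consistent function that ever outputs the all-singletons clustering is constant. Our proof neither uses nor establishes this fact, and it remains valid in a setting where the fact is false.

**Proposition 1.** *On $X=\{1,2,3,\ldots\}$ there is a scale-invariant, outer-consistent general clustering function that outputs both the all-singletons clustering and the one-cluster clustering $\{X\}$.*

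*Proof.* Let $F(X,d)=\{X\}$ if $d$ is bounded, and let $F(X,d)$ be the all-singletons clustering otherwise. The first case occurs when all distinct points are at distance $1$, and the second when $d(x,y)=|x-y|$.

Scaling does not affect boundedness, so $F$ is scale-invariant. If $d$ is bounded, all pairs lie in one cluster, so the only $d'$ allowed in the definition of outer consistency is $d$ itself. If $d$ is unbounded, so is every $d'\ge d$. Hence $F$ is outer-consistent. $\square$

The conflict among the three properties therefore does not depend on comparing all the distances in a data set. It arises already in deciding whether to join one pair of points.

## Footnotes

¹ Positivity on distinct points is explicit in [2], and is used in [1] to choose the scale factor. The theorem is false without it: returning the connected components of the graph of zero-distance pairs would satisfy all three properties.
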